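# Optimal Communication and Sample Complexity of Decentralized Stochastic Approximation on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents, each observing its own Markov chain, seeks the root of the average of their operators. The local operators are Lipschitz, and only their average is 1-point strongly monotone. We determine the cost of this task on every strongly connected network, directed or undirected. For small mean-square error $\epsilon$, the optimal number of communication rounds is $\Theta(\Gamma\log(1/\epsilon))$. Here $\Gamma$ is computed from the network and the condition number by semidefinite programming, and it can be polynomially smaller than the bounds given by the spectral gap and the diameter. One algorithm attains this number of rounds together with the optimal number of samples per agent, which is linear in the mixing time and in $1/N$. Both statements hold up to universal constants, and the lower bounds cover randomized algorithms with unrestricted messages. When each time step allows one sample and one exchange, we determine the optimal running time up to logarithmic factors, including its transient terms. The costs of the network and of Markov dependence add rather than multiply.

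## 1 INTRODUCTION

Stochastic approximation (SA) [1] solves an equation whose terms are available only through noisy evaluations. In its decentralized form, agent $i$ holds an operator $F_i:\mathcal X_i\times\mathbb R^d\to\mathbb R^d$ and observes a Markov chain $\{X_i^k\}$ with stationary distribution $\mu_i$. Writing $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$, the agents seek $\theta^*$ such that

$$\bar F(\theta^*)\triangleq\operatorname{avg}_i\bar F_i(\theta^*)=0,\qquad \bar F_i(\theta)\triangleq\mathbb E_{\mu_i}F_i(X,\theta).\tag{1}$$

Zeng, Doan and Romberg [2] analyzed a method that alternates neighbor averaging with local SA steps. They proved a mean-square error of order $N\log^2k/((1-\sigma_2^2)k)$ after $k$ steps, where $\sigma_2$ is the second singular value of the averaging matrix. This bound grows with $N$, and it multiplies the cost of the network by that of the Markov chains. It leaves open which of these costs belong to the problem itself, and how fast a *given* network can solve (1).

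We answer these questions with matching upper and lower bounds. The upper bounds come from the following recursion, in which each agent contributes with its own delay. Section 4.2 gives two ways to compute it over the network.

> **Algorithm 1: Delayed Reflected Stochastic Approximation**
>
> **Initialization:** Fix integer delays $m_i\ge1$ and a horizon $K$. Set $\theta^k=0$ for $k\le0$.
>
> **For** $k=1,\dots,K$:
> 1. Each agent $i$ forms an estimate $\hat F_i^k$ of $\bar F_i$ from its samples.
> 2. The network computes
> $$\theta^k=\operatorname{avg}_i\Big[\theta^{k-m_i}+\frac1{2L}\big(2\hat F_i^k(\theta^{k-m_i})-\hat F_i^k(\theta^{k-2m_i})\big)\Big].\tag{2}$$
>
> **Output:** The projection of $\theta^K$ onto $\{\|\theta\|\le R\}$, with $L$ and $R$ as in Section 2.1.

### 1.1 Main Contribution

We introduce a network invariant $\Gamma$ and prove that it determines the communication complexity of (1) on each network, up to universal constants. The result covers directed links and unequal link latencies.

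Optimal communication is compatible with optimal use of data. The same algorithm needs $O(\tau\sigma^2/(N\alpha^2\epsilon))$ samples per agent for small $\epsilon$, where $\tau$ is the mixing time, $\sigma^2$ the noise variance at the root, and $\alpha$ the monotonicity constant.

Finally, suppose that samples and rounds are counted on one clock, as in [2]. With $\kappa$ the condition number, the optimal time is then

$$\Gamma+\tau+\frac{\kappa^2\tau}{N}+\frac{\tau\sigma^2}{N\alpha^2\epsilon}$$

up to logarithmic factors. Each of the four terms is necessary.

### 1.2 Related Work

For one agent, finite-time bounds under Markovian sampling appear in [3, 4, 5], and [4, 5] show that a factor $\tau$ in the statistical error is unavoidable. With a central server, a linear speedup in $N$ was proved in [6] and extended to heterogeneous linear and nonlinear problems in [7, 8]. The assumptions of [8] are the closest to ours. These works do not determine the effect of a general network.

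The closest communication result is that of Kovalev et al. [9], which extends the theory of Scaman et al. [10] to variational inequalities. It gives $O(\kappa\sqrt\chi\log(1/\epsilon))$ rounds on a fixed undirected graph with gossip condition number $\chi$, provided that *every* local operator is strongly monotone. Its lower bound concerns a worst-case graph for each $\chi$ and algorithms restricted to linear spans. The recent lower bound of [11] for stochastic convex optimization likewise uses a path and a span restriction. Our upper bound recovers the rate of [9] for root finding without local monotonicity, and improves it polynomially on some graphs.

Quantities finer than the spectral gap have been used to analyze decentralized SGD [12, 13] and nonconvex optimization under bandwidth limits [14]. Those results concern other algorithms or problem classes.

Several of our tools are known. With unit delays and no noise, (2) is the forward-reflected method [15], whose potential function we adapt. Averaging delayed local updates appears in [16]. We also use tracking [17], waveform relaxation [18], independent blocks [19] and control variates [20]. Our invariant is built from a bipartite analogue of the Lovász theta function [21]; local approximation of the averaging projection is also studied in coarse geometry [22]. The communication lower bound follows the pattern of chain constructions [10, 23] hidden by random rotations [24].

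## 2 FINITE-TIME ANALYSIS

### 2.1 Technical Assumptions and Notation

**Assumption 1.** The chains are independent across agents and have arbitrary initial states. For an integer $\tau\ge1$, their kernels satisfy $\sup_x d_{TV}(P_i^\tau(x,\cdot),\mu_i)\le1/4$.

**Assumption 2.** Each $F_i(x,\cdot)$ is $L$-Lipschitz, and $\|F_i(x,0)\|\le B$.

**Assumption 3.** For all $\theta$, $\langle\bar F(\theta),\theta-\theta^*\rangle\le-\alpha\|\theta-\theta^*\|^2$, where $\alpha>0$. The variances $v_i=\mathbb E_{\mu_i}\|F_i(X,\theta^*)-\bar F_i(\theta^*)\|^2$ satisfy $\operatorname{avg}_iv_i\le\sigma^2$.

**Assumption 4.** The network is a strongly connected directed graph on $N\ge2$ agents. A message takes a fixed positive integer number of rounds to cross each link.

The operator assumptions are those of [2], with the sum replaced by an average. We add independence across agents, without which there is no linear speedup. Throughout, $c$ and $C$ denote positive universal constants, and

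$$\kappa=L/\alpha\ge1,\qquad R=B/\alpha\ge\|\theta^*\|,\qquad \Lambda=\log(2\kappa NR^2/\epsilon),\qquad 0<\epsilon\le R^2.$$

**Algorithms.** An algorithm knows the network and the parameters above, and may use shared randomness. It runs for $T$ communication rounds with arbitrary messages. Agent $i$ holds the samples $X_i^1,\dots,X_i^n$, and between rounds it may evaluate the maps $F_i(X_i^k,\cdot)$ at adaptively chosen points. The number of evaluations may be any finite number fixed independently of the dimension $d$. This last condition prevents an agent from tabulating its operator and sending the table.

The algorithm has *accuracy $\epsilon$* if every agent's output satisfies $\mathbb E\|\hat\theta_i-\theta^*\|^2\le\epsilon$ on every instance, in every dimension.

**The network invariant.** Let $\ell(i,j)$ be the shortest travel time from $i$ to $j$. Let $\bar\ell$ and $D$ be its mean and maximum over all $N^2$ pairs. For an integer $r\ge0$, define

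$$\vartheta(r)=\max\Big\{\langle\operatorname{avg}_ia_i,\operatorname{avg}_jb_j\rangle:\ \|a_i\|,\|b_j\|\le1,\ \ \langle a_i,b_j\rangle=0\text{ whenever }\ell(i,j)\le r\Big\}.\tag{3}$$

The vectors lie in a Euclidean space, so (3) is a semidefinite program in their Gram matrix. The function $\vartheta$ is nonincreasing and vanishes for $r\ge D$. Indicators of two halves of the network give $\vartheta(0)\ge2/9$. We define $\Gamma$ as the unique positive solution of

$$\Gamma=\kappa\sum_{r\ge0}\vartheta(r)\,e^{r/\Gamma}.\tag{4}$$

### 2.2 Main Results

Define the sample budgets

$$n_1=\frac{\tau\sigma^2}{N\alpha^2\epsilon}+\kappa\tau\Lambda\Big(\Lambda+\frac\kappa N\Big),\qquad n_*=\tau+\frac{\kappa^2\tau}N+\frac{\tau\sigma^2}{N\alpha^2\epsilon}.$$

**Theorem 1 (upper bounds).** Under Assumptions 1–4, accuracy $\epsilon$ is attained in each of the following ways.

1. With $T\le C\Gamma\Lambda$ rounds and $n\le Cn_1$ samples per agent.
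2. With at most two vectors of $\mathbb R^d$ sent per link per round, and
$$T\le C(\kappa\bar\ell+D)\Lambda\le C\Gamma\Lambda\log N,\qquad n\le C\min\{n_1,\Lambda^2n_*\}.$$

**Theorem 2 (lower bounds).** There is a universal $C_0$ such that the following holds on every network. Let $\kappa\ge128$, $0\le\sigma\le B$ and $\epsilon\le R^2(\kappa N)^{-C_0}$. Every algorithm with accuracy $\epsilon$ satisfies

1. $T\ge c\,\Gamma\Lambda$, however many samples it uses;
2. $n\ge c\,n_*$, however many rounds it uses.

**Corollary 1.** Assume the conditions of Theorem 2.

1. For fixed $\sigma>0$ and all sufficiently small $\epsilon$, the optimal numbers of rounds and samples are
$$T=\Theta\Big(\Gamma\log\frac{R^2}\epsilon\Big),\qquad n=\Theta\Big(\frac{\tau\sigma^2}{N\alpha^2\epsilon}\Big).$$
The constants are universal, and one algorithm attains both.
2. If each time step supplies one sample and one round, the optimal time lies between $c(\Gamma+n_*)$ and $C\Lambda^2(\Gamma+n_*)$.

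The first part holds because the leading term of $n_1$ eventually dominates. For the second, the agents collect their samples and then communicate, which takes time $n+T$.

The algorithm in Theorem 1.1 stores samples and sends long messages. Theorem 1.2 shows that short messages cost at most a factor $\log N$ in rounds. The lower bounds allow arbitrarily large dimension and do not exclude faster methods when $d$ is small.

### 2.3 Main Technical Challenges

**Unequal Delays.** Waiting for every agent at each iteration costs $\kappa D$ rounds per halving of the error. In (2), a slow agent's operator is paired with an iterate that is equally old. This supplies the damping needed to absorb its delay. A Lyapunov function with one delayed term per agent then shows that only an exponential *average* of the delays matters.

**Inexact Averaging.** Without local monotonicity, consensus errors can grow from one iteration to the next. Averaging accurately at every iteration would lose a logarithmic factor. We instead treat the whole trajectory as the fixed point of a contraction and refine all its entries simultaneously.

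**Lower Bounds on a Given Graph.** The usual construction places two operators on two distant sets of agents. To match the upper bound, we must combine many distance scales and use the vectors in (3) in place of sets. We turn each obstruction to fast averaging into a skew-symmetric system whose solution can be discovered only at a limited speed.

### 2.4 Particular Communication Graphs

**Proposition 1.**

1. $\Gamma\le D+e\kappa\bar\ell$.
2. If $\ell(i,j)\ge r$ for all $i\in S$ and $j\in S'$, then $\Gamma\ge\kappa r|S||S'|/N^2$.
3. Suppose the graph is undirected with unit latencies and supports a symmetric stochastic matrix $W$ with second singular value $\sigma_2<1$. Then $\Gamma\le6\kappa/\sqrt{1-\sigma_2^2}$.

*Proof.* The value $\vartheta(r)$ is at most the fraction of pairs with $\ell(i,j)>r$. Hence $\sum_r\vartheta(r)\le\bar\ell$, and the first claim follows because $e^{r/t}\le e$ when $r<D\le t$. The second follows by using the indicators of $S$ and $S'$ in (3).

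For the third, put $s=\sqrt{1-\sigma_2^2}$. A scaled Chebyshev polynomial $p$ of degree at most $r$ satisfies $\|p(W)-\mathbf 1\mathbf 1^\top/N\|\le2e^{-rs}$. Feasible vectors in (3) satisfy $\sum_{i,j}p(W)_{ij}\langle a_i,b_j\rangle=0$, so $\vartheta(r)\le2e^{-rs}$. Thus $\sum_r\vartheta(r)e^{r/t}\le6/s$ for $t\ge2/s$. ∎

| Network | Order of $\Gamma$ |
|---|---|
| Line, ring, directed ring | $\kappa N$ |
| Square grid | $\kappa\sqrt N$ |
| Hypercube | $\kappa\sqrt{\log N}$ |
| Expander | $\kappa$ |

For a separation from the usual bounds, attach a path of $\sqrt N$ agents to a clique. Then $\bar\ell=O(1)$, so $\Gamma=O(\kappa+\sqrt N)$. On the other hand, $N^{-2}\le\vartheta(D-1)\le2e^{-(D-1)s}$ forces $1/s=\Omega(\sqrt N/\log N)$ for every $W$. At $\kappa=\sqrt N$ we have $\Gamma=\Theta(\sqrt N)$, while both $\kappa D$ and $\kappa/s$ are $\Omega(N/\log N)$.

## 3 APPLICATIONS

Theorem 1 applies to the following problems. Theorem 2 concerns the full class, and we do not claim it for these subclasses.

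### 3.1 Decentralized Optimization with Markovian Data

Take $F_i=-\nabla f_i$, where the sample losses have $L$-Lipschitz gradients bounded by $B$ at the origin. Assumption 3 holds whenever the average expected loss is $\alpha$-strongly convex. The local losses need not be convex.

### 3.2 Multi-Task Reinforcement Learning

Suppose agent $i$ evaluates a policy in its own environment, with discount $\gamma_0<1$, rewards in $[-1,1]$ and features $\|\varphi(s)\|\le1$. The temporal-difference operator is

$$F_i((s,s'),\theta)=\big(r_i(s)+\gamma_0\varphi(s')^\top\theta-\varphi(s)^\top\theta\big)\varphi(s).$$

Here $L=2$ and $B=1$. Stationarity and the Cauchy–Schwarz inequality give $\alpha=(1-\gamma_0)\lambda_{\min}(\operatorname{avg}_i\mathbb E_{\mu_i}\varphi\varphi^\top)$. Thus the agents need to cover the feature space only collectively. For independent environments, Theorem 1 also covers decentralized Q-learning under the monotonicity condition used in [2].

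## 4 Proof of Main Theorems

### 4.1 Preliminaries

The four lemmas below are proved in the appendix. Fix a sufficiently small universal $\gamma\in(0,2/9)$, and let

$$\rho=\min\{r\ge1:\vartheta(r)\le\gamma\}.$$

Write $\ell(i,H)$ and $\ell(H,i)$ for the shortest travel times to and from a set $H$. Let $\Delta$ be the least $t>0$ such that every $H$ with $|H|\ge N/2$ satisfies

$$\operatorname{avg}_i\big(e^{\ell(i,H)/t}-1\big)\le\frac1\kappa,\qquad\operatorname{avg}_i\big(e^{\ell(H,i)/t}-1\big)\le\frac1\kappa.\tag{5}$$

At $t=\Delta$, one of these inequalities is an equality for some $H$.

**Lemma 1 (network structure).**

(a) There are a real matrix $W$, vectors $\phi,\psi$ and a set $\mathcal C$ of at least $3N/4$ agents with the following properties. We have $W_{vu}=0$ if $\ell(u,v)>\rho$, and $\phi_v,\psi_v\ge1/2$ on $\mathcal C$. With $\Pi=\phi\psi^\top/N$,

$$W\phi=\phi,\quad\psi^\top W=\psi^\top,\quad\psi^\top\phi=\|\phi\|^2=N,\quad\|W-\Pi\|\le\tfrac14,\quad\|I-\Pi\|\le2.$$

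(b) There are maps $\mathrm{in},\mathrm{out}$ from the agents to $\mathcal C$, each at most four-to-one, such that $\ell_i=\max\{\ell(\mathrm{in}(i),i),\ell(i,\mathrm{out}(i))\}$ satisfies

$$\operatorname{avg}_i\big(e^{\ell_i/(2\Delta)}-1\big)\le1/\kappa.\tag{6}$$

(c) $c(\kappa\rho+\Delta)\le\Gamma\le C(\kappa\rho+\Delta)$ and $\kappa\bar\ell+D\le C\Gamma\log N$.

**Lemma 2 (delayed recursion).** Suppose that

$$\operatorname{avg}_ie^{m_i/\kappa}\le e^{2/\kappa}.\tag{7}$$

Suppose also that, given the past, the maps $\hat F_i^k$ are independent across $i$ with means $\bar F_i$. Assume that every square-integrable $\theta$ determined by the past satisfies

$$\mathbb E\|\hat F_i^k(\theta)-\bar F_i(\theta)\|^2\le\frac N{b_k}\big(v_i+L^2\,\mathbb E\|\theta-\theta^*\|^2\big),\qquad b_k\ge10\kappa.\tag{8}$$

Then, with $\omega=e^{1/(40\kappa)}$,

$$\mathbb E\|\theta^K-\theta^*\|^2\le82R^2\omega^{-K}+\frac{9\sigma^2}{L^2}\sum_{k=1}^K\frac{\omega^{k-K}}{b_k}.$$

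**Lemma 3 (Markovian samples).** Under (7), Algorithm 1 attains mean-square error $\epsilon/4$ with $K\le C\kappa\Lambda$ and $n\le Cn_1$, where each $\hat F_i^k$ is an average of sampled maps $F_i(X_i^j,\cdot)$. Another choice of estimates attains the same error with the same $K$ and $n\le C\Lambda^2n_*$.

**Lemma 4 (hidden subspaces).** Let $\kappa\ge4$. Let $A_1,\dots,A_N$ be linear maps on a finite-dimensional Euclidean space, with $\|A_i\|\le L/4$ and skew-symmetric average $\bar A$. Let $\|\zeta\|\le B$ and $z^*=(2\alpha I-\bar A)^{-1}\zeta$. Suppose that subspaces $\mathcal S_i(t)$, $0\le t\le T$, satisfy

$$\zeta\in\mathcal S_i(0),\qquad A_i\mathcal S_i(t)\subseteq\mathcal S_i(t),\qquad\mathcal S_j(s)\subseteq\mathcal S_i(t)\ \text{ if }s+\ell(j,i)\le t.\tag{9}$$

If $\operatorname{dist}(z^*,\mathcal S_i(T))\ge3\sqrt\epsilon$ for all $i$, then no $T$-round algorithm has accuracy $\epsilon$, even on noiseless instances.

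### 4.2 Proof of Theorem 1

**Part 1.** Use the objects of Lemma 1, and set

$$h=\rho+\lceil4\Delta/\kappa\rceil\le C\Gamma/\kappa,\qquad m_i=1+\lfloor2\ell_i/h\rfloor.$$

Then $m_i/\kappa\le1/\kappa+\ell_i/(2\Delta)$, so (6) implies (7). Fix the first family of estimates from Lemma 3. It remains to compute (2) approximately, and we do so for every realization of the samples.

For a trajectory $w=(w^1,\dots,w^K)$, with $w^k=0$ for $k\le0$, define

$$(\Phi_iw)^k=w^{k-m_i}+\frac1{2L}\big(2\hat F_i^k(w^{k-m_i})-\hat F_i^k(w^{k-2m_i})\big).$$

Use the Hilbert norm $\|w\|_*^2=\sum_kA^{-2k}\|w^k\|^2$ with $A=1000$. A shift by $m$ places has norm at most $A^{-m}$, so $\Phi_i$ is $3A^{-m_i}$-Lipschitz. The trajectory $w_*$ of (2) is the fixed point of $\operatorname{avg}_i\Phi_i$. Since $\|\Phi_i0\|_*\le R/2$, we have $\|w_*\|_*\le R$.

Each agent $v$ maintains a trajectory $y_v^t$. Set $y^t=0$ for $t<0$. For $t\ge0$, let

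$$g_v^t=\frac1{\psi_v}\sum_{i:\,\mathrm{out}(i)=v}\Phi_i\Big(y^{t-m_i}_{\mathrm{in}(i)}\big/\phi_{\mathrm{in}(i)}\Big),$$

with $g_v^t=0$ outside $\mathcal C$. The agents run

$$y^0=g^0,\qquad y^t=Wy^{t-1}+g^t-g^{t-1}.\tag{10}$$

They can compute $y^t$ at round $\max_i\ell_i+th$. Indeed, multiplication by $W$ takes $\rho\le h$ rounds, and the route $\mathrm{in}(i)\to i\to\mathrm{out}(i)$ takes at most $2\ell_i\le m_ih$ rounds.

Let $y_v^*=\phi_vw_*$, and define $g^*$ by substituting $y^*$ into the formula for $g^t$. Then $\psi^\top g^*=Nw_*=\psi^\top y^*$. By induction, $\psi^\top y^t=\psi^\top g^t$. Therefore

$$y^t-y^*=(W-\Pi)(y^{t-1}-y^*)+(g^t-g^*)-(I-\Pi)(g^{t-1}-g^*).$$

Put $Y_t^2=\sum_v\|y_v^t-y_v^*\|_*^2$ and $G_t^2=\sum_v\|g_v^t-g_v^*\|_*^2$. Both assignments are at most four-to-one, and $\phi,\psi\ge1/2$ on $\mathcal C$. Hence $G_t^2\le16\cdot9\cdot16\sum_{m\ge1}A^{-2m}Y_{t-m}^2$, and

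$$G_t\le48\sum_{m\ge1}A^{-m}Y_{t-m},\qquad Y_t\le\tfrac14Y_{t-1}+G_t+2G_{t-1}.$$

Let $Y=3\sqrt NR$. We claim that $Y_t\le2^{-t}Y$ for every integer $t$. This holds for $t\le0$ by the bounds on $w_*$ and $\Phi_i0$. If it holds before time $t$, then $G_t\le0.1\cdot2^{-t}Y$ and $G_{t-1}\le0.2\cdot2^{-t}Y$. Thus $Y_t\le(0.5+0.1+0.4)2^{-t}Y$, proving the claim.

For $v\in\mathcal C$, the last entry of $y_v^t/\phi_v$ is therefore within $2A^K2^{-t}Y$ of $\theta^K$. This is at most $\sqrt\epsilon/2$ for some $t\le C\kappa\Lambda$. Agent $i$ receives that entry from $\mathrm{in}(i)$ and projects it onto the ball of radius $R$. By Lemma 3, its mean-square error is at most $2(\epsilon/4)+2(\epsilon/4)=\epsilon$.

Finally, (6) gives $\max_i\ell_i\le2\Delta\log(1+N)$. The number of rounds is at most $2\max_i\ell_i+th\le C\Gamma\Lambda$.

**Part 2.** Choose an agent $o$ whose round-trip times $r_i=\ell(o,i)+\ell(i,o)$ have average at most $2\bar\ell$. Set

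$$h=\lceil4\bar\ell+2D/\kappa\rceil,\qquad m_i=1+\lfloor r_i/h\rfloor.$$

Since $r_i\le\kappa h$ and $e^x-1\le2x$ on $[0,1]$, we have $\operatorname{avg}_ie^{r_i/(\kappa h)}\le1+1/\kappa$. This gives (7).

Agent $o$ computes $\theta^k$ at round $D+kh$ and broadcasts it along a shortest-path tree. The terms of (2) are summed along a shortest-path tree directed toward $o$, with agent $i$ forwarding its partial sum at round $D+kh-\ell(i,o)$. It knows $\theta^{k-m_i}$ by then because $m_ih\ge r_i$.

This computes (2) exactly, with at most two vectors per link per round. It takes at most $2D+Kh\le C(\kappa\bar\ell+D)\Lambda$ rounds. Lemmas 1(c) and 3 complete the proof. ∎

### 4.3 Proof of Theorem 2

**Part 1.** We construct an instance of Lemma 4 from whichever of $\kappa\rho$ and $\Delta$ is larger.

*Step 1: the network data.* We specify a Euclidean space $E$, vectors $a_i,b_i$ in its unit ball, shifts $f_i,g_i\ge0$, weights $w_i$, and subspaces $E_i(r)$ for $r\in\mathbb Z$.

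- **Case A: $\kappa\rho\ge\Delta$.** Take vectors attaining $\vartheta(\rho-1)>\gamma$. Set $f_i=\rho$, $g_i=0$ and $w_i=1$. Let $E_i(r)=E$ for $r\le0$, and $E_i(r)=\operatorname{span}\{a_j:\ell(j,i)\le\rho-r\}$ for $r\ge1$.
- **Case B: $\kappa\rho<\Delta$, with equality in the first part of (5).** Take $E=\mathbb R$, $a_i=1$, $b_i=\mathbf 1_H(i)$, $f_i=\ell(i,H)$ and $g_i=0$. Let $E_i(r)=\mathbb R$ for $r\le f_i$, and $\{0\}$ otherwise.
- **Case C: $\kappa\rho<\Delta$, with equality in the second part of (5).** Take $E=\mathbb R$, $a_i=\mathbf 1_H(i)$, $b_i=1$, $f_i=0$ and $g_i=\ell(H,i)$. Let $E_i(r)=\mathbb R$ for $r\le-g_i$, and $\{0\}$ otherwise.

In Cases B and C, set $w_i=N\mathbf 1_H(i)/|H|$. In every case $0\le w_i\le2$ and $\operatorname{avg}_iw_i=1$. By (5) and Lemma 1(c), the largest shift $f=\max_i\max\{f_i,g_i\}$ satisfies $1\le f\le C\Gamma\log N$.

The definitions and the triangle inequality give three properties.

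- **(P1)** $E_i(r)$ decreases in $r$, equals $E$ for $r\le-f$, and is zero for $r>f$. Also $E_j(r)\subseteq E_i(r-\ell(j,i))$.
- **(P2)** $a_i\in E_i(f_i)$ and $b_i\perp E_i(1-g_i)$.
- **(P3)** If $w_i>0$, then $E_i(0)=E$ and $E_i(f_j+1)=\{0\}$ for every $j$.

*Step 2: the operators.* Consider sequences $z=(x_s,y_s,y'_s)_{s=0}^J$ in $\mathbb R\times E\times E$, with entries outside this range read as zero. Define

$$(M_iz)_s=\big(\langle b_i,y'_{s-g_i}\rangle,\ a_ix_{s-f_i},\ 0\big),\qquad(Qz)_s=(0,-y'_s,y_s),$$

$$A_i=\frac L{16}\big(M_i+Q-w_i\bar M^\top\big),\qquad\bar M=\operatorname{avg}_iM_i.$$

Since $\|M_i\|,\|Q\|\le1$, we have $\|A_i\|\le L/4$. The average $\bar A$ is skew-symmetric. With $t'=t+2f$, let

$$\mathcal S_i(t)=\{z:\ x_s=0\text{ for }s>t',\quad y_s,y'_s\in E_i(s-t')\text{ for all }s\}.$$

Property (P1) gives the last condition in (9). The map $Q$ preserves $\mathcal S_i(t)$, and so does $M_i$ by (P2). Moreover,

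$$(\bar M^\top z)_s=\big(\operatorname{avg}_j\langle a_j,y_{s+f_j}\rangle,\ 0,\ \operatorname{avg}_jb_jx_{s+g_j}\big).$$

If $w_i>0$ and $z\in\mathcal S_i(t)$, the first component vanishes for $s>t'$ by (P3). The last component is nonzero only for $s\le t'$, where $E_i(s-t')=E$. Thus $A_i$ preserves $\mathcal S_i(t)$.

*Step 3: a slowly decaying solution.* Put $\beta=32/\kappa\le1/4$ and

$$a(\lambda)=\operatorname{avg}_ie^{\lambda f_i}a_i,\qquad b(\lambda)=\operatorname{avg}_ie^{\lambda g_i}b_i.$$

Let $z^\circ_s=e^{-\lambda s}(1,y,y')$. At the indices $f\le s\le J-f$, the equation $(2\alpha I-\bar A)z^\circ=0$ reads

$$\beta=\langle b(\lambda),y'\rangle-\langle a(-\lambda),y\rangle,\qquad\beta y=a(\lambda)-y',\qquad\beta y'=y-b(-\lambda).$$

The last two equations give

$$y=\frac{\beta a(\lambda)+b(-\lambda)}{1+\beta^2},\qquad y'=\frac{a(\lambda)-\beta b(-\lambda)}{1+\beta^2}.$$

The first then becomes $\mathcal H(\lambda)=0$, where

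$$\mathcal H(\lambda)=\langle a(\lambda),b(\lambda)\rangle-\langle a(-\lambda),b(-\lambda)\rangle-\beta\big[1+\beta^2+\langle a(\lambda),a(-\lambda)\rangle+\langle b(\lambda),b(-\lambda)\rangle\big].$$

Note that $\mathcal H(0)<0$. In Case A, $\mathcal H(\lambda)\ge2\gamma\lambda\rho-4\beta$, which is nonnegative at $\lambda=64/(\gamma\kappa\rho)$.

In Case B, write $a(\lambda)=1+q(\lambda)$. Since $b(\lambda)=|H|/N\in[1/2,1]$ and $0<a(-\lambda)\le1$,

$$\mathcal H(\lambda)\ge q(\lambda)/2-\beta(4+q(\lambda))\ge q(\lambda)/4-4\beta.$$

The function $q$ is convex, with $q(0)=0$ and $q(1/\Delta)=1/\kappa$. Hence $\mathcal H(512/\Delta)\ge0$. Case C is identical with $a$ and $b$ exchanged. By continuity and Lemma 1(c), in every case $\mathcal H$ has a zero with $0<\lambda\le C/\Gamma$. Fix this $\lambda$.

*Step 4: the bound.* Let $\zeta$ be the part of

$$\frac{B}{L\|z^\circ\|}(2\alpha I-\bar A)z^\circ$$

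supported on $s<f$. Then $\|\zeta\|\le B$, and $\zeta\in\mathcal S_i(0)$ by (P1). The remaining part is supported on $s>J-f$ and tends to zero as $J\to\infty$. Since $\|(2\alpha I-\bar A)^{-1}\|\le1/(2\alpha)$, we obtain $z^*=(B/L)z^\circ/\|z^\circ\|+o(1)$.

Vectors in $\mathcal S_i(T)$ vanish for $s>T+3f$. Therefore

$$\operatorname{dist}(z^*,\mathcal S_i(T))\ge\frac R\kappa e^{-\lambda(T+3f+1)}-o(1).$$

By Lemma 4, accuracy $\epsilon$ requires

$$T\ge\frac1\lambda\log\frac R{3\kappa\sqrt\epsilon}-4f\ge c\Gamma\log\frac R{3\kappa\sqrt\epsilon}-C\Gamma\log N.$$

For large enough $C_0$, this is at least a universal multiple of $\Gamma\Lambda$.

**Part 2.** We prove a lower bound for each term of $n_*$, with all samples pooled and identical operators at all agents.

*The term $\tau$.* Let each chain count down from $\tau$ to an absorbing state $0$. Set $F_i=-\alpha\theta$ before absorption and $F_i=-\alpha\theta\pm B$ afterward. Fewer than $\tau$ samples cannot distinguish the roots $\pm R$.

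For the other two terms, each chain starts at a fixed state. At each step it is redrawn from its stationary distribution with probability $1-4^{-1/\tau}\le2/\tau$, and otherwise stays put. Assumption 1 holds, and the expected total number of redraws is at most $2Nn/\tau$. We reveal the redraw times to the algorithm.

*The statistical term.* This is the standard two-point argument, as in [4, 5]. If $\sigma<4\alpha\sqrt\epsilon$, the term is $O(\tau)$ and is already covered. Otherwise let $b=2\alpha\sqrt\epsilon/\sigma\le1/2$. Take $F_i(x,\theta)=-\alpha\theta+\sigma x$, where $x\in\{\pm1\}$ has stationary mean $b$ or $-b$.

The roots are $\pm2\sqrt\epsilon$, so accuracy $\epsilon$ identifies the sign with probability at least $3/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two data laws is at least $1/2$. Each redraw contributes $b\log\frac{1+b}{1-b}\le3b^2$. Hence $n\ge\tau\sigma^2/(48N\alpha^2\epsilon)$.

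*The term $\kappa^2\tau/N$.* Draw $s$ uniformly from $\{\pm1\}^d$, and set $r=4B/L$ and $\theta^*=rs/\sqrt d$. Under the stationary law, let $x\in\{\pm1\}^d$ have independent coordinates with means $4s_j/\kappa$. Define

$$F_i(x,\theta)=-\alpha(\theta-\theta^*)+\min\Big\{1,\frac{2\|\theta-\theta^*\|}r\Big\}\Big(\frac{Bx}{\sqrt d}-\alpha\theta^*\Big).$$

Its mean is $-\alpha(\theta-\theta^*)$, and its noise vanishes at the root. Its Lipschitz constant is at most $3\alpha+L/2\le L$, and $\|F_i(x,0)\|=B$.

Outside the ball $\mathcal B$ of radius $r/2$ around $\theta^*$, the operator equals $-\alpha\theta+Bx/\sqrt d$. Run the algorithm with all evaluations answered by this formula. This run agrees with the true one until a query enters $\mathcal B$.

Suppose $n\le\tau\kappa^2/(1024N)$. With probability at least $1/2$ there are $m\le\kappa^2/256$ redraws; condition on such redraw times. Any point of $\mathcal B$ agrees in sign with $s$ in at least $3d/4$ coordinates. If the redraws were uniform and independent of $s$, a given query or output would therefore lie in $\mathcal B$ with probability at most $e^{-d/8}$, by Hoeffding's inequality.

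The likelihood ratio of the true law to this uniform law has second moment $(1+16/\kappa^2)^{md}\le e^{d/16}$. By Cauchy–Schwarz, the true probability is at most $e^{-d/32}$. For large $d$, a union bound shows that all queries and outputs avoid $\mathcal B$ with overall probability at least $1/4$. The mean-square error is then at least $r^2/16=R^2/\kappa^2>\epsilon$, a contradiction. ∎

## 5 CONCLUSION

On every fixed strongly connected network, the invariant $\Gamma$ determines the communication complexity of decentralized SA at high accuracy. The optimal number of rounds can be attained together with the optimal Markovian sample complexity. It remains open whether the factor $\log N$ is necessary with short messages, whether the $\Lambda^2$ gap in Corollary 1.2 can be closed, and whether the same bounds hold without prior knowledge of the network.

## A Proof of Technical Lemmas

### A.1 Proof of Lemma 1

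**(a)** Program (3) is strictly feasible, as the Gram matrix $I/2$ shows. Strong duality at $r=\rho$ gives numbers $u_i,u'_i\ge0$ and a matrix $M$, supported on pairs with $\ell(i,j)\le\rho$, such that $\operatorname{avg}_i(u_i+u'_i)\le\gamma$ and

$$x^\top(\mathbf 1\mathbf 1^\top/N-M)y\le\sum_i(u_ix_i^2+u'_iy_i^2)\qquad\text{for all }x,y\in\mathbb R^N.$$

The set $S=\{i:u_i+u'_i\le16\gamma\}$ has at least $15N/16$ elements. Restrict $M^\top$ to $S\times S$, extend it by zero, and multiply by $N/|S|$. By the inequality above, the result is

$$M_1=\mathbf e\mathbf e^\top+\Xi,\qquad\mathbf e=\mathbf 1_S/\sqrt{|S|},\qquad\|\Xi\|\le35\gamma.$$

For $\lambda$ near $1$, we have $\mathbf e^\top(\lambda I-\Xi)^{-1}\mathbf e=1/\lambda+O(\gamma)$. By the intermediate value theorem, this expression equals $1$ at some $\lambda=1+O(\gamma)$. The vectors $(\lambda I-\Xi)^{-1}\mathbf e$ and $(\lambda I-\Xi^\top)^{-1}\mathbf e$ are then right and left eigenvectors of $M_1$ with eigenvalue $\lambda$.

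Rescale them to $\phi,\psi$ with $\|\phi\|^2=\psi^\top\phi=N$, and set $W=M_1/\lambda$. Both $\phi/\sqrt N$ and $\psi/\sqrt N$ are within $O(\gamma)$ of $\mathbf e$. Both $W$ and $\Pi$ are within $O(\gamma)$ of $\mathbf e\mathbf e^\top$ in operator norm. Since $\sqrt N\mathbf e_v\ge1$ on $S$, only $O(\gamma^2N)$ points of $S$ have $\phi_v<1/2$ or $\psi_v<1/2$. Remove them to obtain $\mathcal C$. All implied constants are universal, so a small universal $\gamma$ proves (a).

**(b)** Assign the agents to $\mathcal C$, with capacity four per vertex and cost $c_{iv}=e^{\ell(i,v)/\Delta}-1$. This transportation problem has an integral optimum. By linear programming duality, its value is

$$\max_{p\ge0}\Big\{\sum_i\min_{v\in\mathcal C}(c_{iv}+p_v)-4\sum_{v\in\mathcal C}p_v\Big\}.$$

For any $p$, Markov's inequality shows that $H=\{v\in\mathcal C:p_v\le\frac4N\sum_up_u\}$ has at least $N/2$ elements. Restricting each minimum to $H$ bounds the objective by $\sum_i(e^{\ell(i,H)/\Delta}-1)\le N/\kappa$.

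This gives the map $\mathrm{out}$, and reversed distances give $\mathrm{in}$. Hence $\operatorname{avg}_i(e^{\ell_i/\Delta}-1)\le2/\kappa$, and convexity yields (6).

**(c)** Since $\vartheta(r)>\gamma$ for $r<\rho$, (4) gives $\Gamma\ge\gamma\kappa\rho$.

Next let $|H|\ge N/2$. Using indicators in (3), the fraction of agents with $\ell(i,H)>r$ is at most $2\vartheta(r)$. At $t=5\Gamma\ge1$,

$$\operatorname{avg}_i(e^{\ell(i,H)/t}-1)\le2(e^{1/t}-1)\sum_r\vartheta(r)e^{r/t}\le\frac4t\cdot\frac\Gamma\kappa\le\frac1\kappa.$$

The same holds for $\ell(H,i)$. Thus $\Delta\le5\Gamma$.

For the upper bound on $\Gamma$, take feasible vectors in (3). Let $p(r)$ be the fraction of agents with $\ell_i>r/3$. Setting their vectors to zero changes the objective by at most $2p(r)$. For $u,v\in\mathcal C$, define

$$\tilde a_u=\psi_u^{-1}\sum_{\mathrm{out}(i)=u}a_i,\qquad\tilde b_v=\phi_v^{-1}\sum_{\mathrm{in}(j)=v}b_j,$$

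and extend both families by zero. Each has total squared norm at most $16N$. With $k=\lfloor r/(3\rho)\rfloor$, the triangle inequality and the constraints in (3) give

$$\sum_{u,v}(W^k)_{vu}\langle\tilde a_u,\tilde b_v\rangle=0,\qquad\text{whereas}\qquad\sum_{u,v}\Pi_{vu}\langle\tilde a_u,\tilde b_v\rangle=N\langle\operatorname{avg}a_i,\operatorname{avg}b_j\rangle.$$

Since $\|W^k-\Pi\|\le2\cdot4^{-k}$ for all $k\ge0$, we conclude that

$$\vartheta(r)\le2p(r)+32\cdot4^{-\lfloor r/(3\rho)\rfloor}.$$

For $t\ge\max\{3\rho,6\Delta\}$, convexity and (6) give

$$\sum_rp(r)e^{r/t}\le t\operatorname{avg}_i(e^{3\ell_i/t}-1)\le6\Delta/\kappa.$$

The geometric term contributes at most $C\rho$, because $e<4$. Hence $\kappa\sum_r\vartheta(r)e^{r/t}\le12\Delta+C\kappa\rho$, which implies $\Gamma\le C(\Delta+\kappa\rho)$.

Finally, $\Pi_{vu}\ge1/(4N)$ for $u,v\in\mathcal C$. Thus $(W^k)_{vu}\ne0$ for some $k\le C\log N$, and so $\ell(i,j)\le\ell_i+\ell_j+C\rho\log N$ for all agents $i,j$. By (6), $\operatorname{avg}_i\ell_i\le2\Delta/\kappa$ and $\max_i\ell_i\le2\Delta\log(1+N)$. These bounds give $\kappa\bar\ell+D\le C\Gamma\log N$. ∎

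### A.2 Proof of Lemma 2

Put $u^k=\theta^k-\theta^*$, $e_k=\mathbb E\|u^k\|^2$ and

$$\delta_i^k=\theta^k-\theta^{k-m_i},\qquad q_i^k=\frac{\bar F_i(\theta^k)-\bar F_i(\theta^{k-m_i})}{2L},\qquad V_i^k=\tfrac12\|u^k\|^2+\langle q_i^k,u^k\rangle+\tfrac14\|\delta_i^k\|^2.$$

Since $\|q_i^k\|\le\|\delta_i^k\|/2$,

$$\tfrac14\|u^k\|^2\le V_i^k\le2\|u^k\|^2+2\|u^{k-m_i}\|^2.\tag{11}$$

Let $\xi^k$ be the error in (2) caused by using $\hat F_i^k$ in place of $\bar F_i$. For $k\ge1$, the recursion reads

$$\operatorname{avg}_i\delta_i^k=\frac{\bar F(\theta^k)}{2L}+\operatorname{avg}_i(q_i^{k-m_i}-q_i^k)+\xi^k.$$

Take the inner product with $u^k$, and use

$$\langle\delta_i^k,u^k\rangle=\tfrac12\big(\|u^k\|^2-\|u^{k-m_i}\|^2+\|\delta_i^k\|^2\big),$$

$$\langle q_i^{k-m_i},u^k\rangle\le\langle q_i^{k-m_i},u^{k-m_i}\rangle+\tfrac14\|\delta_i^{k-m_i}\|^2+\tfrac14\|\delta_i^k\|^2.$$

The vector $u^k-\xi^k$ is determined by the past, and $\xi^k$ is conditionally centered. Hence $\mathbb E\langle\xi^k,u^k\rangle=\mathbb E\|\xi^k\|^2$. Assumption 3 now gives

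$$\frac{e_k}{2\kappa}+\operatorname{avg}_i\mathbb EV_i^k\le\operatorname{avg}_i\mathbb EV_i^{k-m_i}+\mathbb E\|\xi^k\|^2.\tag{12}$$

For $k\le0$, the same inequality holds with its last term replaced by $R^2/(2\kappa)$.

Multiply (12) by $\omega^k$ and sum over all $k\le K$. Write $S=\sum_{k\le K}\omega^ke_k$, which is finite. Since $V_i^k\ge0$ and $\sum_{k\le0}\omega^k\le41\kappa$,

$$\frac S{2\kappa}+\frac{\omega^Ke_K}4\le\operatorname{avg}_i\Big[(\omega^{m_i}-1)\sum_{k<K}\omega^k\mathbb EV_i^k\Big]+\frac{41}2R^2+\sum_{k=1}^K\omega^k\mathbb E\|\xi^k\|^2.\tag{13}$$

Jensen's inequality and (7) give $\operatorname{avg}_i\omega^{2m_i}\le e^{1/(10\kappa)}$. By (11), the first term on the right of (13) is at most $2\operatorname{avg}_i(\omega^{2m_i}-1)S\le S/(4\kappa)$.

Conditional independence, (8), and $\|2x-y\|^2\le6\|x\|^2+3\|y\|^2$ give

$$\mathbb E\|\xi^k\|^2\le\frac1{4b_k}\Big(\frac{9\sigma^2}{L^2}+\operatorname{avg}_i(6e_{k-m_i}+3e_{k-2m_i})\Big).$$

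The delayed errors here contribute at most $9e^{1/10}S/(40\kappa)\le S/(4\kappa)$ to (13). All terms in $S$ therefore cancel, and multiplying by $4\omega^{-K}$ proves the lemma. ∎

### A.3 Proof of Lemma 3

**Mixing estimates.** By Assumption 1, any two rows of $P_i^\tau$ are within $1/2$ in total variation. Submultiplicativity gives $\sup_xd_{TV}(P_i^t(x,\cdot),\mu_i)\le\eta_t\triangleq2^{-\lfloor t/\tau\rfloor}$.

For a vector-valued function $\zeta$ with $\mu_i\zeta=0$, Cauchy–Schwarz yields

$$\|P_i^t\zeta(x)\|^2\le2\eta_t\big(P_i^t\|\zeta\|^2(x)+\mu_i\|\zeta\|^2\big).$$

Integrating, the stationary covariance at lag $t$ is at most $2\sqrt{\eta_t}\,\mu_i\|\zeta\|^2$. Summing over lags, the average of $\zeta$ over a stationary block of length $q$ has variance at most $14\tau\mu_i\|\zeta\|^2/q$. In particular, the block average of $F_i(\cdot,\theta)$ has variance at most

$$\frac{28\tau}q\big(v_i+L^2\|\theta-\theta^*\|^2\big).\tag{14}$$

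Choose $K\le C\kappa\Lambda$ with $82R^2\omega^{-K}\le\epsilon/16$. Each agent will use at most $K+1$ blocks, each preceded by a gap of $g$ steps. By the Markov property, their joint law is within $N(K+1)\eta_g$ of that of independent stationary blocks. Some $g\le C\tau\Lambda$ makes this at most $\epsilon/(64R^2)$.

The projected output has squared error at most $4R^2$. Passing to independent blocks therefore changes its mean-square error by at most $\epsilon/16$.

**First estimates.** Let

$$b_k=10\kappa+C_1\frac{\kappa\sigma^2}{L^2\epsilon}\,\omega^{(k-K)/2},$$

and let $\hat F_i^k$ be the average over a new block of length $\lceil28\tau b_k/N\rceil$. Then (14) gives (8). Since $\sum_{j\ge0}\omega^{-j/2}\le81\kappa$, a large universal $C_1$ makes the noise term in Lemma 2 at most $\epsilon/16$. The total error is at most $\epsilon/4$, and

$$n\le K(g+1)+\frac{28\tau}N\sum_kb_k\le Cn_1.$$

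**Second estimates.** Let $b=10\kappa+C_1\kappa\sigma^2/(L^2\epsilon)$ and $p=8b/N$. If $p\ge1$, then $\kappa\tau\le8b\kappa\tau/N\le Cn_*$. In this case $n_1\le C\Lambda^2n_*$, so the first estimates suffice.

If $p<1$, use blocks of length one. Agent $i$ keeps its first retained sample $Z_i^0$ as a reference. At iteration $k$ it draws an independent $I_i^k\sim\mathrm{Bernoulli}(p)$ and sets

$$\hat F_i^k(\theta)=F_i(Z_i^0,\theta)+\frac{I_i^k}p\big(F_i(Z,\theta)-F_i(Z_i^0,\theta)\big),$$

where $Z$ is its next unused retained sample. That sample is consumed only when $I_i^k=1$.

Given the past, including the reference samples, these estimates are independent and unbiased. Their mean-square error at a point $\theta$ determined by the past is at most

$$p^{-1}\,\mathbb E\|F_i(Z,\theta)-F_i(Z_i^0,\theta)\|^2\le8p^{-1}\big(v_i+L^2\mathbb E\|\theta-\theta^*\|^2\big).$$

Thus (8) holds with $b_k=b$, and Lemma 2 gives error at most $\epsilon/8$.

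By a Chernoff bound, no agent consumes more than $C(Kp+\Lambda)$ retained samples, except with probability $\epsilon/(64R^2)$. An agent that exhausts this supply uses only its reference sample, which adds at most $\epsilon/16$ to the error. The total error is at most $\epsilon/4$, and $n\le Cg(Kp+\Lambda)\le C\Lambda^2n_*$. ∎

### A.4 Proof of Lemma 4

**The instance.** Let $m$ be the dimension of the given space, and let $U$ be a uniformly random isometric embedding of it into $\mathbb R^d$. Set $\theta^*=Uz^*$.

For each $i$, choose an orthonormal basis adapted to the increasing subspaces $\mathcal S_i(t)$. Let $\mathsf S_i(z,a)$ apply $x\mapsto\operatorname{sign}(x)(|x|-a)_+$ to each coordinate in this basis. This map is $1$-Lipschitz in $z$ and $\sqrt m$-Lipschitz in $a$, and $\|\mathsf S_i(z,a)-z\|\le a\sqrt m$.

Let $\chi:\mathbb R^d\to[0,1]$ be $\epsilon^{-1/2}$-Lipschitz, equal to $1$ within distance $\sqrt\epsilon$ of $\theta^*$ and to $0$ beyond distance $2\sqrt\epsilon$. For a small $\delta>0$, define the noiseless operators

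$$F_i(\theta)=-2\alpha\theta+U\big(\zeta+A_i\Psi_i(\theta)\big),$$

$$\Psi_i(\theta)=\chi(\theta)U^\top\theta+(1-\chi(\theta))\,\mathsf S_i\big(U^\top\theta,\delta(1+\|\theta\|)\big).$$

All smallness conditions on $\delta$ below are independent of $d$ and $U$.

The Lipschitz constant of $\Psi_i$ is at most

$$1+\delta\sqrt m+\delta\sqrt{m/\epsilon}\,(1+\|z^*\|+2\sqrt\epsilon)\le2.$$

Hence $F_i$ is $L$-Lipschitz. Also $\|F_i(0)\|=\|\zeta\|\le B$. The average operator is

$$\bar F(\theta)=(-2\alpha I+U\bar AU^\top)(\theta-\theta^*)+\mathcal E(\theta),$$

where $\|\mathcal E(\theta)\|\le L\delta\sqrt m(1+\|\theta\|)$, and $\mathcal E$ vanishes within distance $\sqrt\epsilon$ of $\theta^*$. For small $\delta$, it follows that $\|\mathcal E(\theta)\|\le\alpha\|\theta-\theta^*\|$ everywhere. Since $\bar A$ is skew-symmetric, Assumption 3 holds.

**An ideal run.** Let $P_{i,t}$ be the orthogonal projection onto $\mathcal S_i(t)$. Run the algorithm while answering each query $\theta$ of agent $i$ at time $t$ by

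$$-2\alpha\theta+U\Big(\zeta+A_i\,\mathsf S_i\big(P_{i,t}U^\top\theta,\delta(1+\|\theta\|)\big)\Big).\tag{15}$$

By the choice of basis and (9), this answer depends on $U$ only through its restriction to $\mathcal S_i(t)$. Induction using the last condition in (9) shows that everything agent $i$ knows at time $t$ is a function of this restriction and the algorithm's randomness.

Conditionally on these, $U$ embeds $\mathcal S_i(t)^\perp$ uniformly into the orthogonal complement of $U\mathcal S_i(t)$. Each query or output $\theta$ of that agent therefore satisfies

$$\mathbb P\Big(\|(I-P_{i,t})U^\top\theta\|>\delta(1+\|\theta\|)\Big)\le\frac m{\delta^2(d-m)}$$

by Markov's inequality. The number of queries is bounded independently of $d$. For large $d$, with probability at least $1/2$ none of these events occurs.

In that case, every query and output is farther than $2\sqrt\epsilon$ from $\theta^*$. Otherwise we would have

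$$\operatorname{dist}(z^*,\mathcal S_i(T))\le2\sqrt\epsilon+\delta(1+\|z^*\|+2\sqrt\epsilon)<3\sqrt\epsilon,$$

contrary to the hypothesis. Thus $\chi=0$ at every query, and thresholding removes all coordinates outside $\mathcal S_i(t)$. Each answer (15) then equals $F_i(\theta)$, so the ideal and true runs coincide.

The mean-square error averaged over $U$ is consequently at least $2\epsilon$. It exceeds $\epsilon$ for some fixed $U$. ∎
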